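# Tangled Lariats: Worst-Case Lattices of High-Order Variational Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgradient following solves a least-squares problem with an $\ell_1$ penalty on the output of a filter of order $k$ by storing a piecewise linear map over a $k$-dimensional lattice. Mo, Shalev-Shwartz and Shártov state that the lattice can be built in $O(n^k)$ operations, and conjecture that for second differences it has $O(n^2)$ facets. We disprove both assertions and determine what replaces them. For second differences an explicit integer input yields at least $2^{(n-3)/2}$ facets. Over all filters of order $k\ge2$, the largest growth rate is exactly the $k$-bonacci constant, which is the golden ratio for three taps.

We then classify all filters. The worst-case lattice has either $\Theta(n^k)$ or $2^{\Theta(n)}$ facets, and the autocorrelation of the filter decides which. Finally, we give a five-tap filter whose lattice is exponential on a constant input.

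## 1 Sub-Introduction

Consider two smoothing problems that differ in one sign,

$$
\begin{aligned}
\text{(Second Differences)}\quad&\min_x\ \tfrac12\|x-y\|^2+\sum_j|x_j-2x_{j-1}+x_{j-2}|\\
\text{(Flipped Tap)}\quad&\min_x\ \tfrac12\|x-y\|^2+\sum_j|x_j-2x_{j-1}-x_{j-2}|~.
\end{aligned}
$$

The Untangled Lariat of Mo, Shalev-Shwartz and Shártov [15] treats both with the same recursion. It eliminates one variable at a time and stores the gradient of the partial objective, a piecewise linear map on the plane. We show that in the worst case this map has $\Theta(n^2)$ pieces for the second problem and exponentially many for the first.

In general, fix a filter $b=(b_0,\dots,b_k)$ with $b_0b_k\ne0$, and call $k$ its order. After $n$ variables are eliminated, the partial objective of [15, Sec. 4] is a function of the preceding $k$ variables $\theta=(x_{1-k},\dots,x_0)$,

$$
f(\theta)=\min_{x_1,\dots,x_n}\ \frac12\sum_{j=1}^n(x_j-y_j)^2+\lambda\sum_{j=1}^n|z_j|~,\qquad z_j=\sum_{i=0}^kb_ix_{j-i}~. \tag{1}
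$$

The *facets* of the lattice are the affine pieces of the minimizer $x(\theta)$. We denote by $N_b(n)$ the largest number of facets over $y\in\mathbb R^n$. By scaling, this number does not depend on $\lambda>0$, and we take $\lambda=1$ except in Sec. 3.1. Implicit constants depend only on $b$.

Our first result refutes the $O(n^2)$ conjecture of [15, Sec. 4].

> **(A)** For $b=(1,-2,1)$ and odd $n\ge3$, there are explicit integers $\lambda,y_1,\dots,y_n$ of $O(n)$ bits for which the lattice has at least $2^{(n-3)/2}$ facets.

We next find the bound that replaces $O(n^k)$. For $k\ge2$ let $\varphi_k\in(1,2)$ be the root of $\varphi^k=\varphi^{k-1}+\dots+\varphi+1$.

> **(B)** Every filter of order $k\ge2$ satisfies $N_b(n)\le\varphi_k^{\,n+o(n)}$. If the polynomial $b(\omega)=\sum_ib_i\omega^i$ has no zero on the unit circle, then $N_b(n)=O(\varphi_k^n)$. For every $k\ge2$, some filter of order $k$ has $N_b(n)=\Theta(\varphi_k^n)$.

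We also identify the filters for which the polynomial bound survives. Let $r_s=r_{-s}=\sum_ib_ib_{i+s}$ be the autocorrelation, so that $r_k=b_0b_k\neq0$. Call $b$ *tame* if one of the following holds:

- $r_s=0$ for all $0<s<k$;
- $r_k<0$, and $k/2$ is the only lag $0<s<k$ with $r_s\ne0$.

> **(C)** If $b$ is tame then $N_b(n)=\Theta(n^k)$. Otherwise $N_b(n)=2^{\Theta(n)}$.

Thus a three-tap filter is tame exactly when $b_1=0$ or $b_0b_2<0$. No finite difference of order two or more is tame.

The hard inputs above span exponentially many orders of magnitude. Our last result shows that for some filters the recursion creates these scales by itself.

> **(D)** Fix a sufficiently small $\delta>0$ and let $b=(1,3,\delta,-2\delta^2,-\delta^3)$. On the constant input $y_j=-\sum_ib_i$, the lattice has $2^{\Omega(n)}$ facets.

All of these lower bounds persist under small perturbations of $y$, and Appendix A shows that for almost every $y$ no two facets can be merged. They therefore apply to any procedure that stores $\nabla f$ piece by piece. They do not make the smoothing problem itself hard, since it is a convex quadratic program.

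For first differences, linear-time dynamic programs were given by Johnson [6] and by Kolmogorov, Pock and Rolínek [9]. Higher differences give the trend filtering problem of Kim et al. [7]. Exponential lower bounds for parametric problems go back to Klee and Minty [8] and Murty [16]. They were obtained for regularization paths by Gärtner, Jaggi and Maria [4] and by Mairal and Yu [14]. We borrow from this line of work the idea of doubling a family of solutions by adding variables at a new scale. Those constructions design a matrix for each dimension, whereas our matrix is a fixed banded Toeplitz matrix and only $y$ is at our disposal.

The closest work technically is by Gärtner and Sprecher [5]. They observe that a banded complementarity problem splits at a run of $k$ variables on their bounds. They also note that for $k\ge2$ exponentially many candidate patterns contain no such run. Our upper bound in (B) starts from their observation. Our lower bound shows that, up to a constant factor, all these candidates occur in a single instance.

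On trees, value functions of box-constrained quadratic programs have linearly many pieces [2], while the recursion of [11] has exponential worst-case complexity for nonconvex terms. In control, facets are the critical regions of explicit model predictive control [1], and Löfberg [13] embeds complicated piecewise affine dynamics in such controllers. We know of no earlier superpolynomial lower bound for the lattice of (1).

## 2 Abstract Facet Counting

Write $z=Lx+B\theta$. The matrix $L$ is lower triangular with diagonal $b_0$. The matrix $B$ vanishes below row $k$, and its top $k\times k$ block is triangular with diagonal $b_k$. Fenchel duality gives

$$
f(\theta)=\max_{\alpha\in[-1,1]^n}\ \alpha^\top(B\theta+Ly)-\tfrac12\|L^\top\alpha\|^2~. \tag{2}
$$

The maximizer is unique and continuous in $(\theta,y)$, and $\nabla f=B^\top\alpha$. It is characterized by $x=y-L^\top\alpha$ and $\alpha_j\in\partial|z_j|$ for all $j$.

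Set $\alpha_j=0$ for $j>n$. Let $c=Ly$ and $(H\alpha)_j=\sum_{|s|\le k}r_s\alpha_{j+s}$. For $j>k$ the conditions do not involve $\theta$,

$$
\alpha_j\in\partial|z_j|~,\qquad z_j=c_j-(H\alpha)_j\qquad(k<j\le n)~. \tag{3}
$$

We call $\alpha\in[-1,1]^n$ *admissible* if it satisfies (3). Every admissible vector is the maximizer for some $\theta$: put $x=y-L^\top\alpha$ and choose $\theta$ so that $z_1=\dots=z_k=0$. Every $c$ arises from some $y$. Finite principal submatrices of $H$ are positive definite, because $v^\top Hv=\|b*v\|^2$ for finitely supported $v$.

An index $j$ is a *contact* if $|\alpha_j|=1$, and is *free* otherwise. The *pattern* of $\alpha$ lists its contacts and their signs. Given the pattern, the equations $z_j=0$ at the free indices determine $\alpha$ as an affine function of $\theta$. The set of $\theta$ with a given pattern is therefore convex. When it has nonempty interior, the affine function determines the pattern, and these sets are the facets.

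Call two points $\theta,\theta'$ *separated* if for some $j$ we have $z_j\neq0$ at one and $|\alpha_j|<1$ at the other. Separation is an open condition, and every open set meets a facet. Hence $K$ pairwise separated points yield at least $K$ facets, for $y$ and for all nearby inputs.

**Obstacle systems.** Most of our constructions use the *reversed index* $t=n+1-j$. The operator $H$ is unchanged, vectors vanish for $t\le0$, and (3) is imposed for $t\in[n-k]$.

An *obstacle system* assigns to each $t\in[n-k]$ a load $q_t$ and one of three types. A vector $u\in\mathbb R^n$, with $w=Hu+q$, is a *solution* if it satisfies the following conditions.

| Type of $t$ | Condition |
|---|---|
| loose | $w_t=0$ |
| pinned | $u_t=0$ |
| sided, with side $\varepsilon_t=\pm1$ | $\varepsilon_tu_t>0$ and $w_t=0$ (free), or $u_t=0$ and $\varepsilon_tw_t>0$ (contact) |

We claim that

$$
\text{a system having $K$ solutions with distinct contact sets gives } N_b(n)\ge K~. \tag{4}
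$$

Let $a_t=-\varepsilon_t$ at sided indices, $a_t=-1$ at pinned indices, and $a_t=0$ elsewhere. Choose $y$ so that $c=Ha-\eta q-\mathbf 1_{\rm pinned}$ on $[n-k]$. The vector $\alpha=a+\eta u$ then has $z=-\eta w-\mathbf 1_{\rm pinned}$. For small $\eta>0$ all $K$ such vectors are admissible. Any two are separated at a sided index where their contact sets differ, which proves (4).

## 3 Derived Lower Bounds

### 3.1 Revisiting Second Differences

We prove (A). Let $n=2m+1$ and use the reversed index. Here $H$ is the centered fourth difference. Define

$$
g_h=\frac{h^3-h}{6}\quad(h\ge0)~,\qquad g_h=0\quad(h<0)~.
$$

Then $Hg$ is the indicator of $h=0$. For $h\ge2$ we have $g_{h+1}\le4g_h$ and $g_{h+2}\le10g_h$. Put $p_t=11^{t/2}$ for even $t$.

Take any of the $2^{m-1}$ sequences of even numbers $0=t_0<t_1<\dots<t_l=2m$. We claim that there are $\mu_0,\dots,\mu_{l-1}>0$ such that $u_t=\sum_{i<l}\mu_ig_{t-t_i}$ satisfies

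$$
u_t=p_t\ \text{ at }t_1,\dots,t_l~,\qquad u_t>p_t\ \text{ at all other even }t\in[2,2m]~. \tag{5}
$$

Let $u^{(i)}$ be the sum of the first $i$ terms. It agrees with $u$ on $t\le t_i$. Choose the $\mu_i$ successively so that $u^{(i+1)}_{t_{i+1}}=p_{t_{i+1}}$. Clearly $\mu_0>0$. If $\mu_0,\dots,\mu_{i-1}>0$, then $u^{(i)}_{t+2}\le10u^{(i)}_t$ for $t\ge t_{i-1}+2$. Thus

$$
u^{(i)}_{t_{i+1}}\le10^{(t_{i+1}-t_i)/2}p_{t_i}<p_{t_{i+1}}~,
$$

so $\mu_i>0$. For even $t$ with $t_i<t<t_{i+1}$, the same growth bound applied to $u^{(i+1)}$ gives $u_t\ge10^{-(t_{i+1}-t)/2}p_{t_{i+1}}>p_t$. This proves (5). Moreover, $0\le u_t\le u_n\le4\cdot11^m$ for $t\le n$.

The input, which does not depend on the chosen sequence, is

$$
\lambda=5\cdot11^m~,\qquad y_t=a_t-2a_{t-1}+a_{t-2}~,\qquad
a_t=\begin{cases}-\lambda-p_t&t\in\{2,4,\dots,2m\}\\0&\text{otherwise.}\end{cases}
$$

The dual box is now $[-\lambda,\lambda]^n$. By (5), the vector $\alpha=a+u$ equals $-\lambda$ at $t_1,\dots,t_l$ and lies in $(-\lambda,\lambda)$ elsewhere. On $[n-2]$ we have $z=-Hu$, which is $-\mu_i<0$ at $t_i$ for $1\le i<l$ and zero elsewhere. So $\alpha$ is admissible, and different sequences give separated points. This proves (A).

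These points can be placed on one line. In the original index, all our vectors have $\alpha_2=-\lambda$. Fix $x_0$ so negative that $z_2=x_2-2x_1+x_0<0$ for all of them, and let $x_{-1}=2x_0-x_1$. Since $\partial f/\partial x_{-1}=\alpha_1$, Appendix A shows that for almost every nearby input the single coordinate $\alpha_1$ has at least $2^{m-1}$ linear pieces along this line.

### 3.2 A Polynomial Bound for Every Filter

We next show that every filter satisfies

$$
N_b(n)\ge\big\lfloor (n-k)/k\big\rfloor^k\qquad(n\ge2k)~. \tag{6}
$$

Make all indices sided, with $\varepsilon_1=\dots=\varepsilon_k=1$ and $\varepsilon_{t+k}=-\operatorname{sign}(r_k)\,\varepsilon_t$. In each residue class modulo $k$ pick a threshold in $[n-k]$, and write $T(t)$ for the threshold in the class of $t$. Set $u_1=\dots=u_k=0$, and for $t=1,\dots,n-k$ define

$$
u_{t+k}=\begin{cases}0&t<T(t)\\ \varepsilon_{t+k}&t=T(t)\\ -\big(q_t+\sum_{s<k}r_su_{t+s}\big)/r_k&t>T(t)~.\end{cases}
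$$

The sum $\sum_{s<k}r_su_{t+s}$ depends only on the thresholds and on $q_1,\dots,q_{t-1}$. We can thus choose the loads successively so that $\varepsilon_tq_t>|r_k|+|\sum_{s<k}r_su_{t+s}|$ for every choice of thresholds.

For $t\le T(t)$ we get $u_t=0$ and $\varepsilon_tw_t>0$. For $t>T(t)$ we get $w_t=0$, and for $t\ge T(t)$ we get $\varepsilon_{t+k}u_{t+k}>0$. Each choice of thresholds therefore gives a solution with its own contact set, and (4) yields (6).

## 4 The Worst-Case Growth Rate

In this section we prove (B). We use the standard fact that an integer $m$ has $\Theta(\varphi_k^m)$ compositions into parts of size at most $k$. Equivalently, $\Theta(\varphi_k^m)$ subsets of $[m]$ contain no $k$ consecutive indices.

### 4.1 Upper Bound

We work in the original index. Suppose that $i-k+1,\dots,i$ are all contacts. The conditions (3) for $j>i$ are the optimality conditions of a strictly convex problem in $\alpha_{i+1},\dots,\alpha_n$, whose data are fixed by the signs of these $k$ contacts. So the rest of the pattern is determined.

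Define the *head* of a pattern to be its prefix through the first run of $k$ contacts, or the whole pattern if there is no such run. The head determines the pattern. There are $O(\sum_{i\le n}\varphi_k^i)=O(\varphi_k^n)$ choices for the length and contact set of a head. It remains to bound the number of ways to assign signs.

Let $d$ be the difference of two admissible vectors. Monotonicity of $\partial|\cdot|$ in (3) gives $d_j(Hd)_j\le0$ for $j>k$. Let $d^{>i}$ be $d$ with its first $i$ entries set to zero. Summing over $j>i$ and moving the cross terms to the right, we obtain

$$
\|b*d^{>i}\|^2\le C\,\|d_{i-k+1:i}\|\,\|d_{i+1:i+k}\|\qquad(i\ge k)~. \tag{7}
$$

Suppose first that $b(\omega)$ has no zero on the unit circle. Then $\|b*v\|\ge\beta\|v\|$ for some $\beta>0$. With $E_i=\|d^{>i}\|^2$, inequality (7) gives $E_i\le C'(E_{i-k}-E_i)$. Hence

$$
E_k\le4kC'\qquad\text{and}\qquad E_i\le\frac{C'}{1+C'}\,E_{i-k}~.
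$$

So there is $j_0$, depending only on $b$, with $|d_j|<2$ for $j>j_0$. Beyond $j_0$ an index can be a contact with only one sign. Each contact set admits at most $2^{j_0}$ sign assignments, and $N_b(n)=O(\varphi_k^n)$.

For a general filter, (7) with $i=k$ still gives $\|b*d\|=O(1)$. Pad vectors with zeros to length $n+k$, so that convolution becomes cyclic. Let $U$ be the real subspace spanned by the Fourier modes with $|b(\omega)|\le n^{-1/4}$. Each such $\omega$ is within $O(n^{-1/(4k)})$ of a zero of $b$, so $\dim U=O(n^{1-1/(4k)})$. By Parseval's identity, the component of $d$ orthogonal to $U$ has norm $O(n^{1/4})$.

The projections of admissible vectors onto $U$ lie in a ball of radius $\sqrt n$, which is covered by at most $(1+2\sqrt n)^{\dim U}$ unit balls. Two admissible vectors that project into the same unit ball are at distance $O(n^{1/4})$. They therefore have contacts of opposite signs at only $O(\sqrt n)$ indices. Each contact set thus admits at most

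$$
(1+2\sqrt n)^{\dim U}\,n^{O(\sqrt n)}=e^{o(n)}
$$

sign assignments, and $N_b(n)\le\varphi_k^{\,n+o(n)}$.

### 4.2 A Filter That Attains the Bound

For a large constant $\rho$, let

$$
b_0=1~,\qquad b_s=(9k)^{k+1-s}\rho^{-s}\quad(1\le s\le k)~.
$$

Put $A_s=r_s\rho^s$. It is positive for $|s|\le k$ and zero otherwise. As $\rho\to\infty$, it tends to $(9k)^{k+1-s}$ for $1\le s\le k$, to $1$ for $s=0$, and to $0$ for $s<0$. Fix $\rho$ so large that $\sum_{s\ge1}b_s<1$ and

$$
A_{s+1}\le\frac{A_s}{8k}\quad(1\le s<k)~,\qquad A_s\le\frac{A_k}{8k}\quad(s\le0)~. \tag{8}
$$

This filter has no zero on the unit circle, so $N_b(n)=O(\varphi_k^n)$.

For the lower bound, use the reversed index and give every $t\in[n-k]$ side $+1$ and load $-\rho^t$. Take any sequence $0=t_0<t_1<\dots<t_{l+1}=n-k+1$ with gaps $h_i=t_i-t_{i-1}\le k$. We construct a solution whose free indices in $[n-k]$ are exactly $t_1,\dots,t_l$.

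Let $u_{t_i}=\rho^{t_i}\xi_i/A_{h_i}$ for $1\le i\le l+1$, and let $u$ vanish elsewhere. Then

$$
\rho^{-t}w_t=\sum_{i=1}^{l+1}\frac{A_{t_i-t}}{A_{h_i}}\,\xi_i-1~. \tag{9}
$$

At $t=t_i$ the coefficient of $\xi_{i+1}$ is $1$. By (8), the coefficient of any other $\xi_{i'}$ is at most $1/(8k)$. Indeed, $t_{i'}-t_i>h_{i'}$ when $i'>i+1$, and $t_{i'}-t_i\le0$ when $i'\le i$. At most $2k$ of these other coefficients are nonzero.

The equations $\xi_1=1$ and $w_{t_1}=\dots=w_{t_l}=0$ therefore read $\xi=\mathbf 1-G\xi$, where $G$ is nonnegative with row sums at most $1/4$. The right side is a contraction of $[3/4,1]^{l+1}$ into itself, so there is a solution in that cube.

Finally, let $t_{i-1}<t<t_i$. Then $1\le t_i-t<h_i$, so the $i$th term of (9) is at least $8k\cdot\frac34>1$. The other terms of the sum are nonnegative, so $w_t>0$.

Every composition of $n-k+1$ into parts of size at most $k$ thus gives a solution. By (4), $N_b(n)=\Omega(\varphi_k^n)$, which completes (B).

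## 5 Tame and Folding Filters

We turn to (C). By (6) and the trivial bound $N_b(n)\le3^n$, we need only an upper bound for tame filters and an exponential lower bound for the rest.

### 5.1 Tame Filters

We work in the original index. If $r_s=0$ for $0<s<k$, the conditions (3) split over the residue classes modulo $k$. Within a class, the position and sign of the first contact determine all later entries. Each class has at most $2n+1$ patterns, so $N_b(n)=O(n^k)$.

In the other tame case, (3) splits over the $k/2$ residue classes modulo $k/2$. Write the entries of one class as $\gamma_1,\gamma_2,\dots$. Conditions are imposed from the third entry on. Neighbors are coupled by $r_{k/2}$, and entries at distance two by $r_k<0$. After changing the sign of every second entry if necessary, both couplings are negative.

Fix the position $i$ and the sign of the first contact. The entries after $\gamma_{i+1}$ then solve a box-constrained problem whose linear term is nondecreasing in $\gamma_{i+1}$. A standard comparison argument shows that they too are nondecreasing in $\gamma_{i+1}$.

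Indeed, let $\gamma,\gamma'$ be solutions for linear terms $c\le c'$, and put $d=\gamma-\gamma'$. Where $d_j>0$ we have $z_j\ge0\ge z'_j$, so $(Hd)_j\le0$. Since the off-diagonal entries are nonpositive,

$$
0\ge d_+^\top Hd\ge d_+^\top Hd_+~,
$$

and hence $d_+=0$.

As $\gamma_{i+1}$ increases, each entry of the pattern therefore changes at most twice. This leaves $O(n)$ patterns for each first contact, and $O(n^2)$ for each class. Again $N_b(n)=O(n^k)$.

### 5.2 Folds

We return to the reversed index. Let $I$ be either $\{0\}$ or $\{0,s\}$ with $0<s<k$. Let $P\ge2k$ be a multiple of $k$, and put

$$
J=I+P~,\qquad V=\{k,k+1,\dots,P+\max I-k\}~.
$$

For $W\subseteq V$, let $\Delta(W)$ be the determinant of the submatrix of $H=(r_{t-t'})$ with rows $I\cup W$ and columns $J\cup W$. We list $I$ and $J$ first, in increasing order, and then $W$ in increasing order. A *fold* is a pair $W,W'\subseteq V$ with $\Delta(W)\Delta(W')<0$. We show that

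$$
\text{if a fold exists, then }N_b(n)\ge2^{\lfloor(n-k)/P\rfloor}~. \tag{10}
$$

**One block with two solutions.** Choose a fold whose symmetric difference $W\triangle W'$ is smallest. Every other set $X$ with $W\cap W'\subseteq X\subseteq W\cup W'$ has $\Delta(X)=0$, since otherwise it would form a closer fold with $W$ or $W'$.

Take the matrix defining $\Delta(W\cup W')$, and add $D_t>0$ to its $(t,t)$ entry for each $t\in W\triangle W'$. By multilinearity, its determinant becomes

$$
\Delta(W)\prod_{t\in W'\setminus W}D_t+\Delta(W')\prod_{t\in W\setminus W'}D_t~. \tag{11}
$$

The two terms have opposite signs, so we can choose the $D_t$ to make (11) vanish. Let $d\ne0$ be a kernel vector, supported on $J\cup W\cup W'$. We have $d_t\ne0$ for every $t\in W\triangle W'$. Otherwise, doubling $D_t$ would keep $d$ in the kernel while making (11) nonzero. Consequently,

$$
(Hd)_t=0\ \text{ on }I\cup(W\cap W')~,\qquad d_t(Hd)_t<0\ \text{ on }W\triangle W'~. \tag{12}
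$$

Let $u^W$ be the restriction of $d$ to $J\cup W$, and let $u^{W'}=u^W-d$, which is supported on $W'\setminus W$. Declare $I\cup(W\cap W')$ loose and $W\triangle W'$ sided, with

$$
\varepsilon_t=\begin{cases}\operatorname{sign}d_t&t\in W\setminus W'\\-\operatorname{sign}d_t&t\in W'\setminus W~,\end{cases}
\qquad
\bar q_t=\begin{cases}-(Hu^W)_t&t\in I\cup W\\-(Hu^{W'})_t&t\in W'\setminus W~.\end{cases}
$$

We check both vectors using (12).

- At loose indices, both have $w_t=0$.
- On $W\setminus W'$, the vector $u^W$ has $u_t=d_t$ and $w_t=0$, while $u^{W'}$ has $u_t=0$ and $w_t=-(Hd)_t$.
- On $W'\setminus W$, the vector $u^{W'}$ has $u_t=-d_t$ and $w_t=0$, while $u^W$ has $u_t=0$ and $w_t=(Hd)_t$.

Every nonzero quantity in this list has sign $\varepsilon_t$. So both vectors satisfy the conditions of the block, with different contact sets.

**Chaining the blocks.** Let $l=\lfloor(n-k)/P\rfloor$. Place copies of $I\cup W\cup W'$ at offsets $o_1<\dots<o_l$, spaced $P$ apart, with $o_l+\max J=n$. The copies are disjoint and lie in $[n-k]$. The set $J+o_l$ lies among the last $k$ indices, which carry no condition. Pin all remaining indices of $[n-k]$.

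Start from the zero vector. Suppose we have $2^{i-1}$ vectors with distinct contact sets that satisfy the conditions of the first $i-1$ blocks, and that are supported on these blocks and $I+o_i$. Give block $i$ the translated loads $\Lambda\bar q$.

For each old vector and each $X\in\{W,W'\}$, add a correction supported on $(J\cup X)+o_i$ that makes $w$ vanish on $(I\cup X)+o_i$. Since $\Delta(X)\ne0$, this correction exists and equals the translate of $\Lambda u^X$ plus a term independent of $\Lambda$. For large $\Lambda$, the strict inequalities of block $i$ therefore hold for all $2^i$ new vectors.

The corrections are supported on indices at least $o_i+k$, while earlier blocks end by $o_i+\max I-k$. The distance exceeds $k$, so no earlier condition is disturbed. After $l$ steps, (4) gives (10).

### 5.3 Every Other Filter Folds

Let $b$ be a filter that is not tame. If some lag $0<s<k$ with $s\ne k/2$ has $r_s\ne0$, let $s$ be the largest one. Otherwise let $s=k/2$, in which case $r_s\ne0$ and $r_k>0$. In both cases,

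$$
s<h<k\ \text{ and }\ r_h\ne0\quad\Longrightarrow\quad h=k/2~. \tag{13}
$$

A *route* is a family of $|I|$ disjoint increasing paths from $I$ to $J$, with *long* steps of length $k$ and *short* steps of length $s$. Each path begins and ends with a long step, and any two short steps start more than $3k$ apart. The inner vertices form a set $W\subseteq V$. Identifying $J$ with $I$ in order, the paths define a permutation $\tau$ of $I$. In the spirit of Lindström's lemma [12], we claim that

$$
\Delta(W)=(-1)^{|I|}\operatorname{sign}(\tau)\prod_{\text{steps}}\big(-r_{\text{length of step}}\big)~. \tag{14}
$$

Write $t^+$ for the successor of $t$ on its path. The successor map arises from $\tau$ by inserting $|W|$ elements into its cycles, so it has sign $(-1)^{|W|}\operatorname{sign}(\tau)$. There are $|W|+|I|$ steps. Hence this map contributes exactly the right side of (14) to the determinant.

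Suppose another bijection $\pi:I\cup W\to J\cup W$ contributes a nonzero term. Let $t$ be the least row with $\pi(t)\ne t^+$. Then $\pi(t)=v^+$ for some $v>t$. As $v^+\le t+k$, the step at $v$ is short. By the spacing of short steps, the step at $t$ is long. Thus $s<v^+-t<k$, and (13) gives $v^+-t=k/2$. In particular, $s<k/2$.

Since $t<v<t^+$, the vertex $v$ lies on a second path. Its predecessor is $v-k<t$, so no row lies strictly between $t$ and $v$. The columns still available to $v$ are therefore $t^+$ and the successors of rows greater than $v$. The latter exceed $v+k$, again by spacing. So $\pi(v)=t^+$. But $t^+-v=k/2+s$, and $r_{k/2+s}=0$ by (13). This contradiction proves (14).

Now let $\ell=k/\gcd(k,s)$, so that $\ell$ short steps have the same total length as $\ell'=\ell s/k$ long steps. Put

$$
\chi=\operatorname{sign}\big((-r_s)^{\ell}(-r_k)^{\ell'}\big)~,
$$

and take $P$ to be a sufficiently large multiple of $k$.

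Suppose $\chi=-1$, and use $I=\{0\}$. Compare the route with only long steps to a route with exactly $\ell$ short steps. By (14), the product of their determinants has sign $\chi$, so they form a fold. This covers $s=k/2$, where $\ell=2$, $\ell'=1$ and $r_k>0$.

Suppose instead $\chi=+1$. Then $s\ne k/2$, so $\ell\ge3$. Use $I=\{0,s\}$, and let the first route have only long steps. In the second route, place $\ell$ widely spaced short steps so that the residues modulo $k$ of the two paths pass through

$$
(0,s)\to(0,2s)\to(s,2s)\to(s,3s)\to\dots\to(s,\ell s)\equiv(s,0)~.
$$

Since $\ell\ge3$, the two residues always differ, so the paths are disjoint. They end at $P+s$ and $P$, so $\tau$ is a transposition. Their total length is $2P$, so they use $\ell'$ fewer long steps than the first route. By (14), the product of the two determinants has sign $-\chi=-1$.

In both cases there is a fold, and (10) completes (C).

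## 6 Constant Inputs

We prove (D), working in the original index. In this section $C$ denotes absolute constants, independent of $\delta$ and $n$. For small $\delta$, the filter $b=(1,3,\delta,-2\delta^2,-\delta^3)$ has $10\le r_0\le11$ and

$$
r_1=3+O(\delta)~,\quad r_2=\delta+O(\delta^2)~,\quad r_3=-2\delta^2+O(\delta^3)~,\quad r_4=-\delta^3~. \tag{15}
$$

Let $y_j=-\sum_ib_i$ and $u_j=1+\alpha_j$, so that $u_j=1$ for $j>n$. Then $z_j=-(Hu)_j$ for $4<j\le n$, and (3) reads

$$
u_j=\Big[-\frac1{r_0}\sum_{s\ne0}r_su_{j+s}\Big]_0^2\qquad(4<j\le n)~, \tag{16}
$$

where the brackets denote clipping to $[0,2]$.

Choose any sequence $3=j_0<j_1<\dots<j_l$ with gaps $2$ or $3$, and put $m=j_l+1\le3l+4$. For large $n$ we may fix $l=\Theta(n)$ so that every such sequence satisfies

$$
2^{m+4-n}\le(\delta/2)^m~. \tag{17}
$$

We construct an admissible vector that has $z_j<0$ at $j_1,\dots,j_l$ and is free at the other indices in $[4,j_l]$. Any two of these $2^l$ vectors are separated at the first gap where they differ, so (D) follows.

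**An approximate solution.** For $j\le m$ write $u_j=\delta^jv_j$. For $5\le j\le m$ define

$$
S_j=2v_{j-3}+v_{j-4}~,\qquad R_j=3v_{j-1}+v_{j-2}-S_j~.
$$

Set $v_1=0$, $v_2=1$, and $v_{j_0}=\dots=v_{j_l}=v_m=0$. Let $F=\{5,\dots,m\}\setminus\{j_1,\dots,j_l\}$. Given $e\in[-\frac1{20},\frac1{20}]^F$, the equations $R_j=e_jS_j$ for $j\in F$ determine the remaining entries from left to right. After an index $i\in\{j_0,\dots,j_{l-1}\}$ they give

$$
\begin{aligned}
\text{(Gap 2)}\quad&v_{i+1}=(1+e_{i+3})\,v_{i-1}\\
\text{(Gap 3)}\quad&v_{i+1}=\tfrac13(1+e_{i+2})(2v_{i-1}+v_{i-2})~,\qquad v_{i+2}=2(1+e_{i+4})\,v_{i+1}~.
\end{aligned}
$$

By induction, $v_{i-1}>0$ and $0\le v_{i-2}\le0.53\,v_{i-1}$ at each such $i$. The ratio of consecutive nonzero entries lies in $[1/2,3]$.

No two consecutive entries among $v_1,\dots,v_{m-1}$ vanish. So $S_j\ge2^{-j}$, and every nonzero entry among $v_1,\dots,v_m$ within distance $8$ of $j$ is within a factor $C$ of $S_j$.

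For a gap of two, $R_{i+2}=3v_{i+1}-2v_{i-1}-v_{i-2}\ge0.3\,v_{i-1}$. For a gap of three, $R_{i+3}=3v_{i+2}+v_{i+1}-v_{i-1}\ge3v_{i-1}$. Therefore

$$
R_j\ge S_j/C\qquad\text{for }j\in\{j_1,\dots,j_l\}~. \tag{18}
$$

**The tail.** Given $u_1,\dots,u_m$, let $u_{m+1},\dots,u_n$ solve (16) for $j>m$. These are the optimality conditions of a strictly convex problem, so the solution is unique and continuous in $e$. By (15),

$$
\Phi:=\max_{j>m}\sum_{i\le m}|r_{j-i}|\,u_i\le C\delta^mS_m~.
$$

We claim that $u_j\le\Phi+2^{j-n}$ for $j>m$. For small $\delta$ we have $\sum_{s\ne0}|r_s|\le7$ and $\sum_{s\ne0}|r_s|2^s\le8$. If $M=\max_{j>m}(u_j-2^{j-n})$ is positive, it is attained at some $j\le n$. There (16) gives

$$
10\,(M+2^{j-n})\le\Phi+7M+8\cdot2^{j-n}~,
$$

so $M\le\Phi$, as claimed. Together with (17), this yields $u_j\le C\delta^mS_m$ for $m<j\le m+4$.

**The exact solution.** By (15) and the bound on the tail,

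$$
\delta^{1-j}(Hu)_j=R_j+E_j~,\qquad|E_j|\le C\delta S_j\qquad(5\le j\le m)~,
$$

where $E_j$ is continuous in $e$. For small $\delta$, the map $e\mapsto(-E_j/S_j)_{j\in F}$ sends the cube $[-\frac1{20},\frac1{20}]^F$ into itself. By Brouwer's theorem it has a fixed point.

At this point $(Hu)_j=0$ for all $j\in F$. By (18), $(Hu)_j>0$ at $j_1,\dots,j_l$ when $\delta$ is small. Also $0\le u_j\le(3\delta)^j<2$ for $j\le m$, and $u_j>0$ at the intended free indices. Thus $\alpha=u-1$ is admissible and has the required pattern. All smallness conditions on $\delta$ were independent of $n$ and of the chosen gaps, which proves (D).

## 7 Concluding Remarks

We established the following about the lattice of high-order subgradient following:

- For second differences it can be exponentially large, contrary to the conjecture of [15].
- Its largest growth rate over filters of order $k\ge2$ is exactly $\varphi_k$.
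- The bound $O(n^k)$ on its size holds precisely for tame filters, and no filter has a smaller worst-case order of growth.
- For a fixed five-tap filter, it is exponential on a constant signal.

Two questions remain open. For second differences our bounds place the growth rate between $\sqrt2$ and $(1+\sqrt5)/2$, and we do not know its value. Our results also do not address random inputs, so they leave open a theoretical account of the linear growth observed in the experiments of [15].

## A Facets Cannot Be Merged

For a pattern $\sigma$, let $Q_\sigma(\theta,y)$ be the maximum of the objective in (2) over the affine hull of the corresponding face of the cube. It is a polynomial of degree at most two, and it equals $f$ wherever the pattern is $\sigma$.

Fix any $\theta_0$. The gradient of $Q_\sigma(\theta_0,\cdot)$ is $L^\top\alpha^\sigma$, where $\alpha^\sigma$ is the maximizer on the affine hull. As $y$ ranges over $\mathbb R^n$, so does $B\theta_0+Ly$, and therefore $\alpha^\sigma$ ranges over the whole affine hull. Hence the polynomial $Q_\sigma(\theta_0,\cdot)$ determines $\sigma$.

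For $y$ outside a set of measure zero, the numbers $Q_\sigma(\theta_0,y)$ are thus pairwise distinct. So are the polynomials $Q_\sigma(\cdot,y)$, and so are their restrictions to any line through $\theta_0$.

On a convex cell where $\nabla f$ is affine, $f$ is a single quadratic polynomial. For such $y$, the cell can share an open set with at most one facet. Any subdivision on whose cells $\nabla f$ is affine therefore has at least as many cells as there are facets.

Likewise, suppose $K$ pairwise separated points lie on a line through $\theta_0$. Near each of them the line contains an interval of constant pattern, and these $K$ patterns differ. The derivative of $f$ along the line then has at least $K$ linear pieces.
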